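# Information Hiding Versus Misinformation over Long Blocks: The Reliability Function of Finite Bayesian Persuasion Games with Generic Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian persuasion, an optimal sender often has to randomize, so that hiding information by quantization is strictly worse than misinformation. We determine how much of this need remains when $n$ independent source symbols are encoded together and sent over a noiseless link. We consider finite alphabets, arbitrary additive payoffs, and any full-support prior outside a finite union of hyperplanes. The sender has $e^{nR+o(n)}$ messages and may map each source block to at most $e^{n\rho+o(n)}$ of them. For all $R,\rho\ge0$, we give a single-letter formula for the best exponent of the sender's loss relative to the unconstrained persuasion value. We also characterize the pairs $(R,\rho)$ at which the loss can be made exactly zero. We then show that deterministic encoders achieve the left limit of this exponent at $(R,0)$, provided that the receiver's payoffs satisfy a generic strictness condition and certain ratios of prior probabilities are transcendental. Under these conditions, the deterministic exponent is determined wherever the formula has no jump. Neither this restriction nor transcendence can be dropped. For instance, in the prosecutor–judge game with probability of guilt $p\in(1/5,1/2)$, the value of randomization decays faster than every exponential if $p$ is transcendental, whereas it is at least $b^{-n}$ if $p=a/b$ is rational.

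## I. Introduction and Related Works

In classical source coding, the encoder and the decoder pursue the same objective. Randomization at the encoder is then unnecessary, and a more informative message is never worse [1]. Block coding is also well understood in this team setting: above a threshold rate, the probability of failure decays exponentially, and the best exponent has a single-letter expression [2], [3].

With misaligned objectives, the picture changes. In the Bayesian persuasion problem of Kamenica and Gentzkow [4], a sender commits to an encoding policy in order to influence a receiver, and the optimal policy may be randomized. Kazıklı, Gezici and Yüksel [5] separate equilibria into truth revelation, information hiding (quantization), and misinformation (randomization). They give conditions for each outcome when a single symbol is sent to a receiver that wishes to estimate it, and they name general receiver payoffs as future work.

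A communication system, however, encodes blocks, and a quantizer for a long block can use what it hides about some symbols in place of randomness for others. This raises three questions. How closely can information hiding imitate misinformation? How much randomization is needed to close the gap exactly? How do the answers depend on the communication rate? We study these questions for general finite payoffs.

The closest earlier work is that of Le Treust and Tomala [6], who find the limiting payoff per symbol for block persuasion over a channel of limited capacity. Their result is the analogue of the source coding theorem. We obtain the analogue of the error exponent for a noiseless link, which to our knowledge was not known, even with unrestricted randomization. Linking independent problems is also the theme of [7] in mechanism design.

For a single symbol, the work in [8] shows that, generically, randomization is valuable if and only if commitment is valuable. The work in [9] treats an estimating receiver by linear programming, and [10], [11] study a limited number of messages. Worst-case guarantees for deterministic interval policies appear in [12]. For atomless sources and finitely many actions, randomization can be eliminated by [13]. A block of discrete symbols has atoms, and our results quantify the obstruction that they create.

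Our proofs use the method of types [2] and the dual description of optimal persuasion (see, e.g., [14]). The idea of setting aside a flexible structure that later absorbs all errors comes from the absorbing method in combinatorics [15]. The deterministic construction also uses the classical pigeonhole bound for small values of integer polynomials [16].

## II. Problem Formulation

Let $\mathcal X$ and $\mathcal Y$ be finite sets of source values and actions. The source $X_1,\dots,X_n$ is i.i.d. with a prior $\pi$ of full support. The sender announces an encoding policy $\gamma(m|\mathbf x)$ with a finite message set $\mathcal M$. The receiver observes the message $M$ and chooses $Y_1,\dots,Y_n$. The sender and the receiver maximize the expectations of $\sum_i u^s(X_i,Y_i)$ and $\sum_i u^r(X_i,Y_i)$, respectively. As in [4], [5], ties are broken in favor of the sender. Logarithms are natural, and $|\cdot|$ applied to a vector is the $\ell_1$ norm.

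Let $C_y\subseteq\mathbb R_+^{\mathcal X}$ be the cone of unnormalized posteriors at which $y$ is a best response of the receiver. The one-shot persuasion value is $V(\pi)$, where

$$
V(\mu)=\max\Big\{\sum_{x,y}\mu_y(x)u^s(x,y):\ \mu_y\in C_y,\ \sum_y\mu_y=\mu\Big\}.
$$

The function $V$ is concave, positively homogeneous and piecewise linear. The best payoff for the block is $nV(\pi)$, and it is attained by treating the symbols separately.

**Assumption 1** (Generic Prior). *$V$ is linear on a neighborhood of $\pi$.*

For given payoffs, this excludes only priors in a finite union of hyperplanes.

**Definition 1.** The *loss* $\Delta(\gamma)$ is $nV(\pi)$ minus the sender's expected payoff under $\gamma$. The *spread* of $\gamma$ is

$$
s(\gamma)=\max_{\mathbf x}\ \#\{m:\gamma(m|\mathbf x)>0\}.
$$

For $R,\rho\in[0,\infty]$, policies $\gamma_n$ form an *$(R,\rho)$-sequence* if $\limsup\frac1n\log|\mathcal M_n|\le R$ and $\limsup\frac1n\log s(\gamma_n)\le\rho$. The least loss of a deterministic policy with at most $e^{nR}$ messages is denoted by $\Delta_n^{\rm det}(R)$.

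**Remark 1.** Spread one corresponds to the fully revealing and quantized policies of [5]. Thus $\rho$ may be read as a rate of misinformation, and $\Delta_n^{\rm det}(\infty)$ is the total value of randomization for the block. The case $\rho=0$ still permits a subexponential spread.

**Contributions.**

- In Theorem 1, under Assumption 1, we find the best exponent of the loss for every $(R,\rho)$, and we characterize when zero loss is possible.
- In Theorem 2, under two further generic assumptions, we show that the deterministic exponent lies between the value of this formula at $(R,0)$ and its left limit.
- In Corollaries 2 and 3, we analyze a family of games with an estimating receiver. The deterministic loss depends on the arithmetic nature of the prior, and exact optimality may require an exponentially large spread.

## III. Preliminaries

Suppose that Assumption 1 holds, and write $V(\mu)=\langle\lambda,\mu\rangle$ near $\pi$. Define

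$$
\psi(\mu)=\langle\lambda,\mu\rangle-\max_{y:\,\mu\in C_y}\langle u^s(\cdot,y),\mu\rangle,
\qquad
K_y=\{\mu\in C_y:\langle\lambda-u^s(\cdot,y),\mu\rangle=0\}.
$$

Let $S_y\subseteq\mathcal X$ be the union of the supports of the elements of $K_y$, and let $\mathcal Y_0=\{y:S_y\neq\emptyset\}$. For a block policy, put $\mu_{m,i}(x)=\mathbb P(M=m,X_i=x)$.

**Lemma 1.** *Under Assumption 1, there is a constant $\kappa$ such that the following hold.*

1. *$0\le\psi(\mu)\le\kappa|\mu|$, and $\psi$ vanishes on every $K_y$.*
2. *$\Delta(\gamma)=\sum_{m,i}\psi(\mu_{m,i})$.*
3. *If the receiver chooses $y$ at $\mu$, then $\operatorname{dist}(\mu,K_y)\le\kappa\psi(\mu)$.*
4. *$\sum_yK_y$ contains a neighborhood of $\pi$.*

*Proof.* See Appendix A.

The optimal one-shot outcomes are therefore the joint laws $J$ with $X$-marginal $\pi$ and $J(\cdot,y)\in K_y$ for all $y$. We call them *optimal laws*. We call a measure on $\mathcal X^n$ *balanced for* $\mathbf y$ if its $i$th marginal lies in $K_{y_i}$ for every $i$. A message causes no loss if the measure $\mathbb P(M=m,X^n=\cdot)$ is balanced.

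## IV. Properties of Equilibrium Behavior over Long Blocks

### A. The Reliability Function

A source block of atypical type can be sent without loss only if it is pooled with other blocks that restore the balance. In the next definition, $X$ describes the block to be sent, $Y$ the induced actions, and $X'$ the blocks with which it is pooled.

**Definition 2.** Let $P$ be a distribution on $\mathcal X$, let $R\in[0,\infty]$, and let $\rho\in(-\infty,\infty]$. Consider a triple $(X,Y,X')$ such that $X\sim P$, $X\in S_Y$ almost surely, and $P_{X'Y}(\cdot,y)\in K_y$ for every $y$. Write

$$
D=D(P\|\pi),\qquad D'=D(P_{X'}\|\pi),\qquad A=I(X';Y)+D'.
$$

The triple is a *witness* for $P$ at $(R,\rho)$ if

$$
D'\le D,\tag{W1}
$$

$$
I(X;Y)\le\min\{R,\ H(X')+\rho\},\tag{W2}
$$

$$
A-D\le\min\{R,\ H(X)+\rho\}.\tag{W3}
$$

With $\inf\emptyset=\infty$, define

$$
E(R,\rho)=\inf\{D(P\|\pi):\ P\text{ has no witness at }(R,\rho)\}.
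$$

**Theorem 1.** *Suppose that Assumption 1 holds, and let $R,\rho\in[0,\infty]$.*

1. *Every $(R,\rho)$-sequence satisfies $\limsup_n-\frac1n\log\Delta(\gamma_n)\le E(R,\rho)$.*
2. *Some $(R,\rho)$-sequence satisfies $\lim_n-\frac1n\log\Delta(\gamma_n)=E(R,\rho)$.*
3. *An $(R,\rho)$-sequence with zero loss for all $n$ exists if and only if every $P$ has a witness at $(R,\rho)$.*

*Proof.* See Appendix B.

**Remark 2.** Condition (W1) says that the pooling partners have enough total probability. Covering the type class of $P$ takes $e^{nI(X;Y)}$ messages, and (W2) says that these messages exist and that the partners can reach all of them. A balanced message has probability at most $e^{-nA}$, so the type class needs $e^{n(A-D)}$ messages. Condition (W3) says that these exist and that the type class itself can reach them.

Let $R_0$ be the least mutual information of an optimal law. This is the threshold that arises from the information constraint in [6].

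**Corollary 1.** *Suppose that Assumption 1 holds, and let $\rho\ge0$.*

1. *$E(R,\rho)=0$ for $R<R_0$, and $E(R,\rho)>0$ for $R>R_0$.*
2. *If every optimal one-shot policy is fully revealing, then $E(R,\rho)=\inf\{D(P\|\pi):H(P)>R\}$.*
3. *If an optimal one-shot policy has mutual information $I$ and induces only posteriors of full support, then some $(I,\infty)$-sequence has zero loss.*

*Proof.* See Appendix G.

Part 2 is the classical exponent of lossless source coding [2], where zero loss requires the rate $\log|\mathcal X|$. Part 3 shows that a sender who leaves the receiver uncertain may need no excess rate at all.

### B. Deterministic Policies

A deterministic policy cannot adjust probabilities continuously, so it must approach the receiver's indifference boundaries from the correct side. We use two assumptions for this purpose.

**Assumption 2** (Strict Responses). *For every $y\in\mathcal Y_0$, there is a distribution $G_y$ supported in $S_y$ at which $y$ is the receiver's unique best response.*

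**Assumption 3** (Transcendence). *Every $S_y$ with at least two elements contains $x,x'$ such that $\pi_x/\pi_{x'}$ is transcendental.*

**Remark 3.** Assumption 3 excludes only countably many hyperplanes of priors. Assumption 2 is of the kind used in [17]. It holds for the estimating receiver of [5], with $G_y$ the point mass at $y$. It also holds for almost every $u^r$. Indeed, the largest margin by which $y$ beats all other actions at a distribution on $S$ is nonnegative for $S=S_y$. Adding a constant to $u^r(\cdot,y)$ shifts this margin, so for each pair $(S,y)$ it vanishes only on a null set of payoffs.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $R\in(0,\infty]$. Then*

$$
\lim_{\zeta\downarrow0}E(R-\zeta,-\zeta)\le\liminf_n-\tfrac1n\log\Delta_n^{\rm det}(R)\le\limsup_n-\tfrac1n\log\Delta_n^{\rm det}(R)\le E(R,0).
$$

*In particular, if $E$ has no jump at $(R,0)$, meaning that the two outer terms agree, then the deterministic exponent exists and equals $E(R,0)$.*

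*Proof.* See Appendix C.

**Remark 4.** The lower bound can be infinite. In that case, the loss of the best quantizer is eventually far smaller than the probability of the least likely source block.

### C. A Coding Lemma

Both achievability results follow from one construction. Below, $\mathrm{poly}$ denotes a factor bounded by a fixed power of $n$.

**Lemma 2.** *Suppose that Assumption 1 holds. Let $R\ge0$, $\zeta>0$, $\rho\ge-\zeta$ and $E_0$ be finite, with $0<E_0<E(R,\rho)$. Put $R_1=R+\zeta$ and $\rho_1=\rho+\zeta$. For all large $n$, the following hold.*

1. *There is a policy with at most $e^{nR_1}$ messages, spread at most $(|\mathcal Y|+2)\lceil e^{n\rho_1}\rceil$, and loss at most $\kappa n\,\pi^n\{\mathbf x:D(P_{\mathbf x}\|\pi)>E_0\}$, where $P_{\mathbf x}$ is the type of $\mathbf x$.*
2. *If $\rho_1=0$ and Assumptions 2 and 3 hold, there is a deterministic policy with at most $e^{nR_1}$ messages and loss at most $\mathrm{poly}\cdot e^{-nE_0}$.*

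*Proof.* See Appendices D–F.

**Remark 5.** Ordinary random coding balances each message only approximately, and this error may be much larger than $e^{-nE_0}$. We therefore reserve for every codeword a supply of small *packets* of source blocks with prescribed marginals. After the remaining blocks are assigned, the packets are used to split each codeword into at most $1+n|\mathcal Y|$ balanced messages. Transcendence is used only to build packets out of whole source blocks.

## V. Explicit Solutions and Analysis for Binary and Larger Settings

Let $\mathcal X=\mathcal Y=\{0,1,\dots,k\}$, $u^r(x,y)=\mathbf 1\{x=y\}$ and $u^s(x,y)=\mathbf 1\{y\ne0\}$. Let $\pi_0=1-p$ and $\pi_j=p/k$ for $j\ge1$, where $0<p<1/2$. We write $d(\cdot\|\cdot)$ for the binary divergence and $\Delta_n^{\rm det}=\Delta_n^{\rm det}(\infty)$.

### A. Binary Setting

The case $k=1$ is the prosecutor–judge game of [4].

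**Corollary 2.** *Let $k=1$.*

1. *For every $p$, zero loss is attained with spread $e^{o(n)}$.*
2. *If $p>1/5$ is transcendental, then $\Delta_n^{\rm det}$ decays faster than every exponential.*
3. *If $p=a/b$ with positive integers $a,b$, then $\Delta_n^{\rm det}\ge b^{-n}$.*
4. *If $p\le1/17$ is transcendental, then $\Delta_n^{\rm det}=(1-p)^{n+o(n)}$ along odd $n$.*

*Proof.* See Appendix H.

**Remark 6.** For $p>1/5$, the lower bound in Theorem 2 is infinite, so part 3 shows that Assumption 3 cannot be omitted. Parts 1 and 4 show that the left limit in Theorem 2 cannot be replaced by $E(R,0)$.

### B. Larger Alphabets

**Corollary 3.** *Let $k\ge5$. Then*

$$
E(\infty,\rho)=d\Big(\frac12+\frac{\log2+\rho}{\log k}\,\Big\|\,p\Big)\qquad\text{for }0\le\rho<\tfrac12\log\tfrac k4,
$$

*and $E(\infty,\rho)=\infty$ for $\rho\ge\frac12\log\frac k4$. If $k=16$ and $p\in(2/5,1/2)$ is transcendental, then $\Delta_n^{\rm det}=e^{-n\,d(3/4\|p)+o(n)}$.*

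*Proof.* See Appendix H.

**Remark 7.** For $k\ge5$, every exactly optimal policy must map some source block to at least $(k/4)^{n/2-o(n)}$ messages, and this exponent is attained. Hence block coding does not always remove the need for misinformation.

## VI. Conclusion

We have determined the reliability function of finite Bayesian persuasion games with generic priors over a noiseless link, as a function of the communication rate and the misinformation rate. We have also characterized the rates that permit exact optimality. Under generic strictness and transcendence conditions, quantizers attain the exponent of zero-rate misinformation, except possibly at jumps of the formula. We have not determined the deterministic exponent in general at such jumps or for algebraic priors. Noisy channels are also left open.

## Appendix

Throughout, $\ell(P)=H(P)+D(P\|\pi)$, so a block of type $P$ has probability $e^{-n\ell(P)}$. We write $T_P$ for a type class and $I(\tau)$ for the mutual information of a joint law $\tau$. Standard estimates of the method of types [2, Ch. 2] are used without comment.

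### A. Proof of Lemma 1

By concavity, $V(\mu)\le\langle\lambda,\mu\rangle$ for all $\mu\ge0$. Also, $\langle u^s(\cdot,y),\mu\rangle\le V(\mu)$ on $C_y$. This gives part 1 and shows that $\sum_yK_y=\{\mu\ge0:V(\mu)=\langle\lambda,\mu\rangle\}$, which gives part 4. The receiver optimizes each coordinate separately and $\sum_m\mu_{m,i}=\pi$, which gives part 2.

Hoffman's bound [18] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Apply it to $K_y=C_y\cap\{\mu:\langle\lambda-u^s(\cdot,y),\mu\rangle\le0\}$ to obtain part 3. ∎

### B. Proof of Theorem 1

*Converse.* Fix $P$, put $D=D(P\|\pi)$, and suppose that $\Delta(\gamma_n)\le e^{-n(D+2\epsilon)}$ along a subsequence, for some $\epsilon>0$. It suffices to produce a witness for $P$.

Merging messages that induce the same action sequence does not increase the loss, the spread, or the number of messages. Hence we may assume that $|\mathcal M|\le|\mathcal Y|^n$. Let $s$ be the spread. Let $p_m$, $\mathbf y(m)$ and $\psi_m=\sum_i\psi(\mu_{m,i})$ be the probability, the action sequence and the loss of message $m$. Choose types converging to $P$, with type class $T$, so that $\pi^n(T)=e^{-nD+o(n)}$.

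Among the pairs $(\mathbf x,m)$ with $\mathbf x\in T$, delete the following:

- those with $\gamma(m|\mathbf x)\le1/(2s)$, of total probability at most $\pi^n(T)/2$;
- those with $\psi_m>e^{-\epsilon n}p_m$, of total probability at most $e^{\epsilon n}\Delta$;
- those with $x_i\notin S_{y_i(m)}$ for some $i$, of total probability at most $\kappa\Delta$ by Lemma 1;
- those with $p_m<|\mathcal Y|^{-n}e^{-n(D+1)}$, of total probability at most $e^{-n(D+1)}$.

Classify the remaining pairs by the joint type $\tau$ of $(\mathbf x,\mathbf y(m))$ and by the dyadic interval $[p,2p)$ containing $p_m$. There are polynomially many classes, so one has probability $e^{-nD+o(n)}$. Let $\mathcal B$ be its set of messages and $N=|\mathcal B|$. Then

$$
Np\ge e^{-nD-o(n)},\qquad p\ge e^{-n\ell(P)-o(n)}/s,\qquad N\ge e^{nI(\tau)-o(n)}.\tag{1}
$$

The last bound holds because one message contributes at most $e^{-n(I(\tau)+D)+o(n)}$ to the class.

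Let $j$ be an independent uniform index, and let $(X',Y)$ have the law of $(X_j,y_j(M))$ given $M\in\mathcal B$. Then $Y\sim\tau_Y$, so we can adjoin $X$ with $(X,Y)\sim\tau$. We have $X\in S_Y$. By Lemma 1 and the second deletion, $P_{X'Y}(\cdot,y)$ is within $\kappa e^{-\epsilon n}$ of $K_y$.

If $\nu$ is the law of $X^n$ given an event $F$, then $\nu\le\pi^n/\mathbb P(F)$, and therefore

$$
\sum_iD(\nu_i\|\pi)\le D(\nu\|\pi^n)\le-\log\mathbb P(F).
$$

Apply this to the events $\{M=m\}$ with $m\in\mathcal B$, and to $\{M\in\mathcal B\}$. Since $A=D(P_{X'|Y}\|\pi|P_Y)$, convexity gives

$$
nA\le-\log p,\qquad nD'\le-\log(Np).\tag{2}
$$

Moreover,

$$
\log(N/2)\le H(M|M\in\mathcal B)\le H(X^n|M\in\mathcal B)+\log s\le nH(X')+\log s.\tag{3}
$$

Together with $N\le|\mathcal M|$, the bounds (1)–(3) give (W1)–(W3) up to $o(1)$. A limit point of the laws of $(X,Y,X')$ is a witness for $P$.

*Achievability.* The left sides of (W2) and (W3) are bounded, so infinite rates can be replaced by large finite ones. If $E(R,\rho)=0$, a constant message suffices. Otherwise, Lemma 2 gives loss at most $\mathrm{poly}\cdot e^{-nE_0}$, and we let $\zeta\downarrow0$ and $E_0\uparrow E(R,\rho)$ slowly with $n$.

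If every $P$ has a witness, take $E_0>\max_PD(P\|\pi)$. The loss is then zero for large $n$, and separate coding handles the remaining $n$. If some $P$ has no witness, then $E(R,\rho)<\infty$, and the converse excludes zero loss. ∎

### C. Proof of Theorem 2

The upper bound is part 1 of Theorem 1. For the lower bound, apply part 2 of Lemma 2 to the pair $(R-\zeta,-\zeta)$ and let $\zeta\downarrow0$. If $R=\infty$, first replace it by a large finite value. ∎

### D. Auxiliary Results

The first result repairs a product policy after a small amount of probability has been removed from the source.

**Lemma 3.** *Let $J$ be an optimal law with $J(\cdot,y)\in\operatorname{relint}K_y$ for all $y\in\mathcal Y_0$. There is a constant $C$ with the following property. Let $\beta:\mathcal X^n\to[0,h]$ be permutation invariant, with $nh$ sufficiently small. Then there is a permutation invariant measure $J'$ on $\mathcal X^n\times\mathcal Y_0^n$ with first marginal $(1-\beta)\pi^n$ such that $|J'-J^n|\le CnhJ^n$ pointwise and each $J'(\cdot,\mathbf y)$ is balanced for $\mathbf y$.*

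*Proof.* Define linear maps from $\mathbb R^{\mathcal X}$ to $\mathbb R^{\mathcal X\times\mathcal Y_0}$ by

$$
Uf(x,y)=f(x)J(y|x),\qquad Bf(x,y)=J(x|y)\sum_{x'}f(x')J(y|x').
$$

The cones $K_y$ together span $\mathbb R^{\mathcal X}$. Hence there is also a linear map $Z$ with $Zf(\cdot,y)\in\operatorname{span}K_y$, $\sum_yZf(\cdot,y)=f$ and $Z\pi=J$. Put

$$
\Phi=U^{\otimes n}+\sum_{i=1}^nB^{\otimes(i-1)}\otimes(Z-U)\otimes B^{\otimes(n-i)},\qquad J'=\Phi\big((1-\beta)\pi^n\big).
$$

The $i$th summand vanishes when summed over $y_i$, so the first marginal of $\Phi f$ is $f$. Since $(Z-U)\pi=0$, we have $\Phi\pi^n=J^n$. The maps $U$ and $B$ are nonnegative and send $\pi$ to $J$. The entrywise absolute value of $Z-U$ sends $\pi$ to at most a constant times $J$, because $J(x,y)>0$ for $x\in S_y$. This proves the pointwise bound.

Fix $\mathbf y$ and $i$, and sum over $x_j$ for all $j\ne i$. In those positions, $U$ and $B$ become the same map. Thus $U^{\otimes n}$ cancels the $-U$ part of the $i$th summand. Every remaining term has $Z$ or $B$ in position $i$, so the $i$th marginal of $J'(\cdot,\mathbf y)$ lies in $\operatorname{span}K_{y_i}$. It is within relative error $Cnh$ of a positive multiple of $J(\cdot,y_i)$, so it lies in $K_{y_i}$. ∎

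The second result turns approximate balance into exact balance.

**Lemma 4.** *Fix distributions $Q_v\in\operatorname{relint}K_v$ for $v\in\mathcal Y_0$. There are $\theta,c>0$ with the following property. Let $\tilde Q_v$ be distributions on $S_v$ within $c$ of $Q_v$, let $t>0$, and let $\mathbf y\in\mathcal Y_0^n$. Suppose that we are given:*

- *a* core*, that is, a measure on $\prod_iS_{y_i}$ whose $i$th marginal is within $ct$ of $K_{y_i}$ for all $i$;*
- *for each $i$ and $z\in\mathcal X$, a* pile*, that is, a measure of mass $t_i(z)$ supported on $\{x_i=z\}$ with $j$th marginal $t_i(z)\tilde Q_{y_j}$ for $j\ne i$, where $|t_i-t\pi|\le ct$.*

*Then these measures can be distributed over at most $1+n|\mathcal Y|$ messages so that every marginal of every message has the form*

$$
k+\xi\tilde Q_v,\qquad k\in K_v,\quad\theta t\le\xi\le2nt,\tag{4}
$$

*for some $v\in\mathcal Y_0$. The core is not divided. Each pile is divided into at most $|\mathcal Y|+1$ scalar multiples of itself, each of mass at least $ct$.*

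*Proof.* Write the $i$th marginal of the core as $k_i+e_i$, with $k_i\in K_{y_i}$ and $|e_i|\le ct$. Then $e_i$ is supported in $S_{y_i}$. Put $f_i=\theta t\tilde Q_{y_i}-e_i$. For small $\theta$ and $c$, part 4 of Lemma 1 gives

$$
t_i-f_i-\theta t\sum_v\tilde Q_v=\sum_vk_{i,v},\qquad k_{i,v}\in K_v.
$$

A main message receives the core and mass $f_i(z)$ from each pile $(i,z)$. A message $(i,v)$ receives mass $k_{i,v}(z)+\theta t\tilde Q_v(z)$ from pile $(i,z)$, for each $z$. Since $Q_v$ is positive on $S_v$, each share is either zero or at least $ct$, provided that $c$ is small compared with $\theta$.

The $i$th marginal of the main message is $k_i+(\theta t+\sum_{j\ne i}|f_j|)\tilde Q_{y_i}$. Message $(i,v)$ has marginal $k_{i,v}+\theta t\tilde Q_v$ at $i$, and its total mass times $\tilde Q_{y_j}$ at $j\ne i$. All of these have the form (4). ∎

We say that an event is *overwhelming* if it fails with probability $O(e^{-n^2})$. For large $n$, any $e^{O(n)}$ such events hold together with positive probability. For random variables $Z_j\in[0,B]$, the following events are overwhelming:

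$$
\Big|\sum Z_j-\mu\Big|\le2n\sqrt{B\mu}+n^2B\qquad\text{(independent $Z_j$, $\mu=\textstyle\sum\mathbb EZ_j$)},\tag{5}
$$

$$
\sum Z_j\le2\sum\mathbb E[Z_j\mid\text{past}]+n^2B\qquad\text{(adapted $Z_j$)}.\tag{6}
$$

The first is Bernstein's inequality. The second holds because $e^u\le1+2u$ on $[0,1]$, so that $\exp(\sum(Z_j-2\mathbb E[Z_j|\text{past}])/B)$ is a supermartingale.

**Lemma 5.** *Let $g_1,g_2,\dots$ be finitely many independent random measures on a finite set, each supported on at most $s$ points. Suppose that $\sum_j\mathbb P(z\in\operatorname{supp}g_j)\le h$ for every point $z$, where $sh\le1$. Keep $g_j$ if its support is disjoint from all earlier supports. Let $\phi_j\in[0,B]$ be a function of $g_j$, and put $\mu=\sum\mathbb E\phi_j$. Then the following event is overwhelming:*

$$
\Big|\sum_{j\ \rm kept}\phi_j-\mu\Big|\le4sh\mu+2n\sqrt{B\mu}+4n^2B.
$$

*Proof.* Put $\omega(z)=\sum_j\mathbb E[\phi_j\mathbf 1\{z\in\operatorname{supp}g_j\}]$. Then $\omega(z)\le Bh$ and $\sum_z\omega(z)\le s\mu$. By independence,

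$$
\sum_j\mathbb E[\phi_j\mathbf 1\{j\text{ not kept}\}\mid\text{past}]\le\Omega:=\sum_k\omega(\operatorname{supp}g_k).
$$

The terms of $\Omega$ are independent and at most $B$, and $\mathbb E\Omega\le sh\mu$. Two applications of (6) bound the discarded total by $2\Omega+n^2B\le4sh\mu+3n^2B$. Now apply (5) to $\sum_j\phi_j$. ∎

### E. Proof of Lemma 2

Call $P$ *good* if $D(P\|\pi)\le E_0$. Every good $P$ has a witness at $(R,\rho)$. All estimates below are uniform over types and codewords.

**Step 1: A base policy.** Join two source values if they lie in a common $S_y$. For $x$ in a connected component $\mathcal C$, put $\bar P(x)=\pi(x)P(\mathcal C)/\pi(\mathcal C)$. Then

$$
D(P\|\pi)=D(P\|\bar P)+D(\bar P\|\pi).
$$

Call $P$ *central* if $P=\bar P$. In a witness, $X$ and $X'$ lie in the same component. Hence (W1) forces $P_{X'}=P$ when $P$ is central.

Take an optimal law of least mutual information. Both $X$ and $Y$ determine the component, and the constraints do not link different components. This law therefore minimizes the conditional mutual information in every component.

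We have $\pi\in\operatorname{relint}\sum_yK_y=\sum_y\operatorname{relint}K_y$ [19, Cor. 6.6.2]. So, by mixing in a small multiple of another optimal law, we obtain a nearby optimal law $J$ as in Lemma 3. Put $Q_y^*=J(\cdot|y)$ and, for central $P$, put $J_P(x,y)=J(x,y)P(x)/\pi(x)$. If the perturbation is small, (W3) gives

$$
I(J_P)\le\min\{R_1,H(P)+\rho_1\}-\zeta/2\qquad\text{for all good central }P.\tag{7}
$$

**Step 2: Subcodes.** A *subcode* is specified by a type $\alpha$ on $\mathcal Y_0$, distributions $Q_y\in\operatorname{relint}K_y$, a number $N$ of codewords, a mass $t$, and a list of joint types. Each listed type has $Y$-marginal $\alpha$ and is supported on $\{x\in S_y\}$. For a subcode, $P'=P_{X'}$, $D'$ and $A$ refer to the law $\alpha(y)Q_y(x')$.

We construct polynomially many subcodes, with the $Q_y$ taken from a finite set independent of $n$. For a constant $\sigma>0$ and $\delta=\sigma/10$, they will satisfy

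$$
e^{n(I(\tau)+\sigma)}\le N\le e^{n(R_1-\sigma)}\qquad\text{for each listed }\tau,\tag{8}
$$

$$
t\le e^{-n(A+\sigma)},\qquad Nt\le e^{-n(D'+\delta)},\tag{9}
$$

$$
t\ge e^{-n(\ell(\tilde P)+\rho_1-\sigma)}\qquad\text{for }\tilde P=P'\text{ and for }\tilde P=\tau_X,\ \tau\text{ listed}.\tag{10}
$$

*Regular subcodes.* Let $\tau$ be supported on $\{x\in S_y\}$, let $\alpha=\tau_Y$, and let $P_\alpha$ be the central distribution with the same component masses. Then

$$
D(\tau\|J)=D(P_\alpha\|\pi)+D\big(\alpha\|(J_{P_\alpha})_Y\big)+D(\tau_{X|Y}\|Q^*|\alpha).\tag{11}
$$

Call $\tau$ *regular* if $P_\alpha$ is good and each of the last two terms is at most $\delta_1$. Choose $0<\delta_1\le\zeta/20$ so small that, for regular $\tau$, the mutual information and the value of $\ell$ at the $X$-marginal, for both $\tau$ and $\alpha Q^*$, are within $\zeta/20$ of those of $J_{P_\alpha}$. This is possible by Pinsker's inequality and uniform continuity.

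For each $\alpha$ that is the marginal of a regular type, list all such regular types and set

$$
Q=Q^*,\qquad N=\lceil e^{n(I(J_{P_\alpha})+\zeta/4)}\rceil,\qquad t=e^{-\delta n}J_Y^n(T_\alpha)/N.
$$

Let $\sigma\le\delta_1$. Then (8) follows from (7). Data processing gives $D(\alpha\|J_Y)\ge D'$, which yields (9). Finally, (7) and (11) give

$$
-\tfrac1n\log t\le\ell(P_\alpha)+\rho_1-\zeta/4+\delta+\delta_1+o(1),
$$

which yields (10).

*Auxiliary subcodes.* Put $d_*(P)=\max\{D(P\|\pi),D(\bar P\|\pi)+\delta_1\}$. By (11), a nonregular $\tau$ with a good $X$-marginal $P$ satisfies

$$
D(\tau\|J)\ge d_*(P).\tag{12}
$$

Fix a good $P$. Consider the triple $X\sim P$, $Y\sim J(\cdot|X)$, $X'\sim Q_Y^*$. It has $D'\le D$ by data processing. By strict convexity of $u\log u$, equality requires $P/\pi$ to be constant on every $S_y$, that is, $P$ to be central.

Mix a small multiple of this triple into a witness for $P$. The mixture satisfies (W2) and (W3) strictly at $(R_1,\rho_1)$. Its posteriors $Q_y=P_{X'|Y=y}$ lie in $\operatorname{relint}K_y$, because the added triple uses every action that the witness uses. Moreover, either $D'<D$, or $P$ is central and $P'=P$. In both cases, $D'<d_*(P)$.

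We claim that there are numbers $a,b$ with

$$
I(X;Y)<b<R_1,\qquad\max\{A,b+D'\}<a<\min\{\ell(P')+\rho_1,\ \ell(P)+\rho_1,\ b+d_*(P)\}.\tag{13}
$$

Take $b$ slightly above $\max\{I(X;Y),A-D\}$. Then $b<R_1$, and both $A$ and $b+D'$ are below $b+d_*(P)$. Since $D'\le D$, it remains to check that $A$ and $I(X;Y)+D'$ are below both $\ell(P)+\rho_1$ and $\ell(P')+\rho_1$:

- $A<\ell(P)+\rho_1$ follows from strict (W3).
- $I(X;Y)+D'<\ell(P')+\rho_1$ follows from strict (W2).
- $I(X;Y)+D'<\ell(P)+\rho_1$ follows from $I(X;Y)\le H(P)$ if $D'<D$, and from the previous line if $P'=P$.
- $A=\ell(P')-H(X'|Y)<\ell(P')+\rho_1$ unless $\rho_1=H(X'|Y)=0$. In that case, every $S_y$ in use is a singleton, so $X=X'$ is a function of $Y$. This contradicts strict (W2).

Extend $P_{Y|X}$ by $J(\cdot|x)$ outside the support of $P$, and put $Q_y=Q_y^*$ for unused $y$. With this kernel and these $Q,a,b$ fixed, (13) persists near $P$. By compactness, finitely many choices cover all good $P$ with a uniform margin.

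For each good type $P$, round $P\cdot P_{Y|X}$ to a joint type $\tau$ with $X$-marginal $P$, without enlarging its support. Form a subcode with list $\{\tau\}$, $N=\lceil e^{nb}\rceil$ and $t=e^{-na}$. Fix $\sigma\le\delta_1$ small enough that (8)–(10) hold for these subcodes, together with

$$
e^{-nd_*(P)}\le Nt\,e^{-\sigma n}.\tag{14}
$$

**Step 3: Packets.** Put $\eta=\delta/20$ and $L=\lceil e^{n\rho_1}\rceil$. Divide each block $\mathbf x$ into $L$ *atoms* $(\mathbf x,u)$, $u\in\mathbb Z_L$, of mass $\pi^n(\mathbf x)/L$. A policy is specified by distributing the masses of the atoms over messages. For each subcode, put $w_0=e^{-n\ell(P')+\eta n}/L$. By (9) and (10),

$$
w_0\le te^{-(\sigma-\eta)n},\qquad H(X'|Y)+\rho_1\ge2\sigma,\tag{15}
$$

and the atoms of a listed $X$-type have mass at most $te^{-\sigma n}$.

In part 1, let $\tilde Q_y=Q_y$. In part 2, let $\tilde Q_y=(1-\epsilon)Q_y+\epsilon G_y$ with $\epsilon=e^{-nE_0}$.

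**Lemma 6.** *Fix a subcode, $\mathbf y\in T_\alpha$, an index $i$, $z\in\mathcal X$, and $w\in[w_0,2w_0]$. For large $n$, there is a measure, called a packet, with the following properties.*

- *It is dominated by the atom masses and is supported on at most $e^{2\eta n}$ atoms.*
- *Each block in its support has $x_i=z$, empirical entropy at least $H(X')-\eta$, and empirical conditional entropy given $\mathbf y$ at least $H(X'|Y)-\eta$.*
- *Its mass is $w$, and its $j$th marginal is $w\tilde Q_{y_j}$ for $j\ne i$.*

*Under the hypotheses of part 2 of Lemma 2, the packet can instead be taken to be a set of whole blocks, with the last property holding up to an error of $we^{-n(E_0+1)}$.*

*Proof.* See Appendix F.

We now continue with part 1. For each subcode, each value of $y_i$ and each $z$, fix one packet of mass $w_0$ for a reference pair $(\mathbf y^\circ,i^\circ)$. A *random packet* for $(\mathbf y,i,z)$ is obtained from it by a uniform coordinate permutation taking $(\mathbf y^\circ,i^\circ)$ to $(\mathbf y,i)$, followed by a uniform shift of $u$.

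In each subcode, draw $N$ codewords independently and uniformly from $T_\alpha$, treating repeated codewords as distinct. For each codeword and each $(i,z)$, draw $\lceil t\pi_z/w_0\rceil$ independent random packets.

Given the codewords, let $h(\mathbf x)$ be the expected number of packets whose support contains a given atom of $\mathbf x$. Let $\beta(\mathbf x)\le h(\mathbf x)$ be the expected total fraction of that atom that they request. Let $\bar\beta=\mathbb E\beta$, which is permutation invariant.

A random packet moves each atom of the reference packet uniformly over at least $Le^{n(H(X'|Y)-\eta)}/\mathrm{poly}$ atoms. By (9), one codeword therefore contributes to $h(\mathbf x)$ at most

$$
\mathrm{poly}\cdot\frac t{w_0}\cdot\frac{e^{2\eta n}}{Le^{n(H(X'|Y)-\eta)}}=\mathrm{poly}\cdot te^{n(A+2\eta)}\le e^{-(\sigma-3\eta)n}.
$$

After averaging over the codeword and summing over $i$, the same computation holds with $H(X')$ in place of $H(X'|Y)$. Thus $\mathbb Eh(\mathbf x)\le\mathrm{poly}\cdot e^{-(\delta-2\eta)n}$, again by (9).

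For a listed $\tau$ and $\mathbf x\in T_{\tau_X}$, let $N_\tau(\mathbf x)$ count the codewords of the subcode that have joint type $\tau$ with $\mathbf x$. It is binomial with mean $Nq_\tau$, where $q_\tau\ge e^{-nI(\tau)}/\mathrm{poly}$. Put $h_0=e^{-(\delta-3\eta)n}$. By (5) and (8), we can fix the codewords so that, in all cases,

$$
h,\bar\beta\le h_0,\qquad|\beta-\bar\beta|\le e^{-\sigma n/3},\qquad\Big|\frac{N_\tau(\mathbf x)}{Nq_\tau}-1\Big|\le e^{-\sigma n/3}.\tag{16}
$$

Order all packets, and keep those whose supports are disjoint from all earlier ones. Lemma 5 applies with $s=e^{2\eta n}$ and $h=h_0$. The kept packets for a given codeword and a given $(i,z)$ form its pile. By Lemma 5 and (15), it is overwhelming that this pile has mass $t\pi_z+o(t)$.

**Step 4: Cores.** Put $f=(1-\bar\beta)\pi^n$, and let $J'$ be given by Lemma 3. Independently for every atom $(\mathbf x,u)$, draw $\mathbf y'$ from $J'(\mathbf x,\cdot)/f(\mathbf x)$, and let $\tau$ be the joint type of $(\mathbf x,\mathbf y')$. Send all the mass of the atom that is not in a kept packet to a single destination:

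- If $\tau$ is regular, choose uniformly a codeword of its regular subcode that has joint type $\tau$ with $\mathbf x$.
- Otherwise, if $P_{\mathbf x}$ is good, choose uniformly a codeword of the auxiliary subcode of $P_{\mathbf x}$ that has the listed joint type with $\mathbf x$.
- Otherwise, use one special failure message.

These draws are part of the design of the code and are fixed afterwards. The mass sent to a codeword $\mathbf y$ is its core, and it is supported on $\prod_iS_{y_i}$. We show that, overwhelmingly, its $i$th marginal is within $o(t)$ of $K_{y_i}$. Let $r(\mathbf x)$ be the probability that an atom of $\mathbf x$ is sent to this codeword.

Suppose first that the subcode is regular. The measure $\nu=|T_\alpha|J'(\cdot,\mathbf y)/N$ is balanced and satisfies $\nu\le2te^{\delta n}\prod_iQ^*_{y_i}$. Its mass on nonregular pairs $(\mathbf x,\mathbf y)$ is at most $\mathrm{poly}\cdot te^{(\delta-\delta_1)n}=o(t)$, and $r$ vanishes there. On a pair of regular type $\tau$, permutation invariance gives

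$$
f(\mathbf x)r(\mathbf x)=\frac{q_\tau|T_\alpha|J'(\mathbf x,\mathbf y)}{N_\tau(\mathbf x)}=\nu(\mathbf x)\big(1+O(e^{-\sigma n/3})\big).
$$

Hence $|fr-\nu|=o(t)$ and $\sum_{\mathbf x}\pi^n(\mathbf x)r(\mathbf x)\le3te^{\delta n}$.

Fix $i$ and $z$. Apply Lemma 5 with $\phi_j$ equal to the integral of $r(\mathbf x)\mathbf 1\{x_i=z\}$ against the $j$th packet. Here $B=2w_0$ and $\mu\le3h_0te^{\delta n}=3te^{3\eta n}$, so the error is at most $12te^{-(\delta-8\eta)n}+o(t)=o(t)$. Replacing $\beta$ by $\bar\beta$ in $\mu$ costs at most $3te^{(\delta-\sigma/3)n}=o(t)$.

Thus, given the packets, the expected marginals of the core are within $o(t)$ of those of $\nu$. The destinations are independent, and the atoms involved have mass at most $te^{-\sigma n}$. By (5), the actual marginals are also within $o(t)$.

Suppose next that the subcode is the auxiliary subcode of $P$. A fraction $q_\tau$ of $T_P$ has the listed joint type with $\mathbf y$. Also, $\pi^nJ'/f\le4J^n$. By permutation invariance, (16), (12) and (14),

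$$
\sum_{\mathbf x}\pi^n(\mathbf x)r(\mathbf x)\le\frac8N\,J^n\{\text{$X$-type $P$, joint type nonregular}\}\le\mathrm{poly}\cdot te^{-\sigma n}.
$$

By (5), the whole core has mass $o(t)$, which suffices. Fix an outcome in which all these estimates hold.

**Step 5: Proof of part 1.** Apply Lemma 4 to the core and the piles of each codeword. Since $\tilde Q=Q$, all resulting messages are balanced. Only the failure message causes a loss, and it contains only blocks whose types are not good. Lemma 1 gives the stated bound on the loss.

By (8), there are at most $e^{nR_1}$ messages. Each atom belongs to at most one kept packet and has one further destination. The spread is therefore at most $(|\mathcal Y|+2)L$.

**Step 6: Proof of part 2.** Now $L=1$, and we use packets that are sets of whole blocks. Put $\Lambda=\lceil2n(E_0+1)\rceil$. We use packets of $\Lambda+1$ nominal masses: the *plain* mass $w_0$, and $w_0(1+2^{-l})$ for $1\le l\le\Lambda$. For each codeword and each $(i,z)$, draw equally many packets of each nominal mass, with total $t\pi_z+o(t)$. Steps 3 and 4 are unchanged. By Lemma 5, each pile keeps exponentially many packets of each nominal mass.

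Compute the shares in Lemma 4 from the nominal masses and marginals. We realize them without dividing any packet. For each nonzero share of a pile except the last, set aside $\Lambda+2$ plain packets and one packet of each other nominal mass. Fill the share with other packets until its deficit lies in $[\Lambda w_0,(\Lambda+2)w_0)$.

Write this deficit divided by $w_0$ in binary. For $l\le\Lambda$, add the packet of mass $w_0(1+2^{-l})$ whenever the $l$th digit after the point is one. Complete the integer part with plain packets. The last share takes everything left. The supply suffices because the last share is at least $ct$, whereas the packets set aside have mass $o(t)$. Every share is matched within $|\mathcal Y|w_02^{-\Lambda}$.

The resulting policy is deterministic. By Lemma 6, each marginal of a message other than the failure message equals

$$
k+\xi(1-\epsilon)Q_v+\xi\epsilon G_v+e,\qquad|e|=O(nte^{-n(E_0+1)})=o(\epsilon t),
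$$

with $k$ and $\xi$ as in (4). The sum of the first two terms lies in $K_v$. By Assumption 2, the third term gives $v$ an advantage of at least a constant times $\epsilon t$ over every other action. Hence $v$ is the unique best response, and $\psi$ of this marginal is $O(n\epsilon t)$.

Since $Nt\le1$ in every subcode, these losses sum to at most $\mathrm{poly}\cdot\epsilon$. The failure message contributes at most $\mathrm{poly}\cdot e^{-nE_0}$. ∎

### F. Proof of Lemma 6

Let $n_v$ be the number of $j\ne i$ with $y_j=v$. An *array* is a real matrix $T(x,v)$ with column sums $n_v$ that vanishes unless $x\in S_v$ and $n_v>0$. A block with $x_i=z$ and $x_j\in S_{y_j}$ for $j\ne i$ has an integer array, which counts the pairs $(x_j,y_j)$ with $j\ne i$. The probability $p(T)$ of the block depends only on this array.

Let $\Gamma$ be the group generated by cyclic rotations of the separate sets $\{j\ne i:y_j=v\}$, so that $|\Gamma|\le n^{|\mathcal Y|}$. A $\Gamma$-invariant measure that gives mass $\omega_T$ to array $T$ has $j$th marginal $\sum_T\omega_TT(\cdot,y_j)/n_{y_j}$. With $q(x,v)=n_v\tilde Q_v(x)$, our goal is therefore

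$$
\sum_T\omega_T(1,T)=w(1,q).\tag{17}
$$

We use three elementary facts.

- Every nonnegative array is a convex combination of the boundedly many integer arrays obtained by rounding its entries up or down.
- Nonnegative integer arrays within $O(1)$ of $q$ have $p(T)=\Theta(p_0)$, where $p_0=e^{-n\ell(P')}$.
- Nonnegative integer arrays within a sufficiently small multiple of $n$ of $q$ satisfy the required entropy bounds. By (15), each is the array of at least $e^{\sigma n}$ atoms.

*Fractional packets.* Solve (17) with the roundings of $q$. For each $T$, collect $\Gamma$-orbits of atoms until their mass first reaches $\omega_T$, and scale the result down. This uses $O(e^{\eta n})$ atoms.

*Packets of whole blocks.* Now $L=1$, and $H(X'|Y)\ge2\sigma$ by (15). Hence some $v^*$ has $|S_{v^*}|\ge2$ and $n_{v^*}=\Omega(n)$. Choose $x,x'\in S_{v^*}$ such that $r=\pi_x/\pi_{x'}<1$ is transcendental. Let $W$ be the matrix with entry $1$ at $(x,v^*)$, entry $-1$ at $(x',v^*)$, and zeros elsewhere. Then $p(T+jW)=r^jp(T)$.

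Let $d$ be a large constant. Among the polynomials of degree less than $d$ with coefficients in $\{0,\dots,2^d\}$, two have values at $r$ within $d2^{d-d^2}$. By transcendence, their difference $F$ satisfies

$$
0<|F(r)|\le d2^{d-d^2}.
$$

Put $l_0=\lceil n(E_0+1)/\log(1/|F(r)|)\rceil$. For large $n$ and $l\le l_0$, the polynomial $F^l$ has degree at most $m:=dl_0\le Cn/d$. The absolute values of its coefficients sum to at most $e^{Cn/d}$. Here $C$ does not depend on $d$.

Let $T_0$ be a rounding of $q$. In each nonzero column $v$, fix a positive entry of $T_0$. Let $T_1,\dots,T_K$ be all the arrays obtained by moving one unit from such an entry to another row of $S_v$. Then $T_0,\dots,T_K$ is an affine basis of the arrays. Put

$$
\mathcal T=\{T_k+jW:\ 0\le k\le K,\ 0\le j\le m\}.
$$

For large $d$, these arrays are nonnegative and are covered by the third fact above.

Spread mass $w/n$ evenly over $\mathcal T$, and let $\bar T$ be the average of $\mathcal T$. The array $(q-\bar T/n)/(1-1/n)$ is within $O(1)$ of $q$. It is nonnegative for large $n$, since $\bar T(x,v)\le n_v$ and $\tilde Q_v$ is bounded below on $S_v$. Its roundings thus complete an exact solution of (17).

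Put $N_T=\lfloor\omega_T/(|\Gamma|p(T))\rfloor$. Then $N_T\ge e^{\eta n}/\mathrm{poly}$ on $\mathcal T$, and $N_T|\Gamma|=O(e^{\eta n}r^{-m})$ for all $T$. The residual

$$
w(1,q)-\sum_TN_T|\Gamma|p(T)(1,T)
$$

has norm at most $\mathrm{poly}\cdot p_0$.

Adding the $j$th coefficient of $F^l$ to $N_{T_k+jW}$, for every $j$, subtracts from the residual the vector

$$
V_{k,l}=|\Gamma|\,p(T_k)\,F(r)^l\,\big(1,\ T_k+l\chi W\big),\qquad\chi=rF'(r)/F(r).
$$

A translate of an affine basis is an affine basis. So, for each $l\le l_0$, the vectors $V_{0,l},\dots,V_{K,l}$ form a basis of the span of all vectors $(1,T)$. They have norm at most $\mathrm{poly}\cdot p_0|F(r)|^l$. Since the differences $T_k-T_0$ are distinct unit moves, a unit vector in this span has coordinates at most $\mathrm{poly}/(p_0|F(r)|^l)$.

For $l=0,1,\dots,l_0$ in turn, expand the residual in this basis, round its coordinates to integers, and change the numbers $N_T$ accordingly. After stage $l$, the residual is at most $\mathrm{poly}\cdot p_0|F(r)|^l$. Since $F(r)$ is a constant, all the integers used are polynomially bounded.

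Only the $N_T$ with $T\in\mathcal T$ change, each by at most $\mathrm{poly}\cdot e^{Cn/d}$ in total. For large $d$, they remain nonnegative and $\sum_TN_T|\Gamma|\le e^{2\eta n}$. The final residual is at most $\mathrm{poly}\cdot p_0e^{-n(E_0+1)}\le we^{-n(E_0+1)}$.

It remains to choose a $\Gamma$-invariant set of exactly $N_T|\Gamma|$ blocks with array $T$. Every orbit size divides $|\Gamma|$, and the orbits of some one size contain at least $e^{\sigma n}/|\Gamma|$ such blocks. We take the required number of those orbits. ∎

### G. Proof of Corollary 1

In a witness for $\pi$, (W1) makes $P_{X'Y}$ an optimal law, and (W3) then gives $R\ge R_0$. Conversely, let $R>R_0$, and choose $J$ as in Lemma 3 with $I(J)<R$. For $P$ near $\pi$, the law $ZP$ from the proof of that lemma has its columns in the cones $K_y$ and has mutual information below $R$. Taking $X'=X$ gives a witness. This proves part 1.

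In part 2, every nonempty $S_y$ is a singleton. Hence $X=X'$ is a function of $Y$, and the conditions reduce to $H(P)\le R$.

In part 3, draw $(X',Y)$ from the given policy, and draw $X\sim P$ independently. Then $S_Y=\mathcal X$, $D'=I(X;Y)=0$ and $A\le I$. So every $P$ has a witness at $(I,\infty)$. ∎

### H. Proof of Corollaries 2 and 3

Let $e_j$ be the point mass at $j$. For $j\ge1$ and $\mu\in C_j$, we have $|\mu|\le2\sum_{l\ge1}\mu(l)$, with equality only on the ray through $e_0+e_j$. It follows that Assumption 1 holds with $\lambda=(0,2,\dots,2)$. The cone $K_0$ is the ray through $e_0$, and $K_j$ is the ray through $e_0+e_j$. Assumption 2 holds, and Assumption 3 holds if $p$ is transcendental.

*Witnesses.* Write $P=(1-t,tr)$, where $r$ is a distribution on $\{1,\dots,k\}$. Then $D=d(t\|p)+tD(r\|\mathrm{unif})$. For $s\in[t,1]$, let $Y=X$ if $X\ne0$. If $X=0$, let $Y$ be zero or an independent draw from $r$, in such proportions that $\mathbb P(Y\ne0)=s$. Then $P_{X'}=(1-s/2,sr/2)$. We take $R=\infty$.

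For $t\le1/2$, take $s=2t$. Then $(X',Y)$ has the law of $(X,Y)$, and the conditions reduce to

$$
2t\log2+\rho\ge0.\tag{18}
$$

For $t\ge1/2$, take $s=1$. Then (W1) holds, and

$$
I(X;Y)=tH(r),\qquad I(X';Y)=H(r)/2,\qquad H(X')=\log2+H(r)/2.
$$

Also, $A=\ell(P_{X'})-\log2\le\ell(P)-\log2$, so (W3) holds for $\rho\ge-\log2$. Condition (W2) becomes

$$
(t-\tfrac12)H(r)\le\log2+\rho.\tag{19}
$$

*Proof of Corollary 3.* Put $t^*=1/2+(\log2+\rho)/\log k$. For $\rho\ge0$, (18) and (19) provide a witness whenever $t\le t^*$.

Conversely, let $r$ be uniform and $t>t^*$. In any witness, $Y=X$ on $\{X\ne0\}$, so $I(X;Y)\ge t\log k$. Also, $\mathbb P(X'=0)\ge1/2$, so $H(X')\le\log2+\frac12\log k$. This violates (W2), and the formula for $E(\infty,\rho)$ follows.

For $k=16$, (18) and (19) also give

$$
\lim_{\zeta\downarrow0}E(\infty,-\zeta)\ge\min\{d(0\|p),\ d(3/4\|p)\}.
$$

For $p\in(2/5,1/2)$, we have $d(3/4\|p)<0.26<d(0\|p)$. Hence the two bounds in Theorem 2 agree.

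*Proof of Corollary 2.* Here $H(r)=0$, so (18) and (19) prove part 1. For small negative $\rho$, they fail only when $t<|\rho|/(2\log2)$.

For part 2, take $t=0$ and a small $s>0$. Then (W1) and (W2) are strict at $\rho=0$. So is (W3), because

$$
A-D=\frac s2\log\frac{1-p}{4p}<0.
$$

By continuity, the same $s$ works for all small $t$ and all small negative $\rho$. Thus $E(\infty,-\zeta)=\infty$ for small $\zeta$, and Theorem 2 applies.

For the remaining parts, note that $\psi(\mu)=\mu(1)-\mu(0)$ if $\mu(1)\ge\mu(0)$, and $\psi(\mu)=2\mu(1)$ otherwise.

In part 3, we may assume that $a/b$ is in lowest terms. A block with $j$ ones has probability $a^j(b-a)^{n-j}b^{-n}$, where $b-a\ge2$ is coprime to $a$. Let $\mu$ be a marginal of the message that contains the all-one block. Then $b^n\mu(0)$ is divisible by $b-a$, whereas $b^n\mu(1)$ is not. So $\psi(\mu)$ is a nonzero multiple of $b^{-n}$.

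In part 4, Theorem 2 and (18) give $\Delta_n^{\rm det}\le(1-p)^{n-o(n)}$. For the lower bound, divide all probabilities by $(1-p)^n$. A block with $j$ ones then has mass $\theta^j$, where $\theta=p/(1-p)\le1/16$.

Since $n$ is odd, some message contains an odd number of unit vectors. Suppose that its rescaled loss $\psi_m$ is less than $\theta/6$. Let $S$ be the set of coordinates at which it induces action 1, and put $K=|S|$. Its blocks with a one outside $S$ have total mass at most $\psi_m/2$. In particular, its unit vectors lie within $S$.

If $K\ge3$, consider $\sum_{i\in S}(\mu_{m,i}(1)-\mu_{m,i}(0))$, which must be nonnegative. A unit vector contributes $-(K-2)\theta\le-K\theta/3$. The blocks within $S$ that have more than $K/2$ ones contribute at most $K2^{K-1}\theta^{\lfloor K/2\rfloor+1}\le K\theta/4$. The blocks with a one outside $S$ contribute less than $K\theta/12$, and all other contributions are nonpositive. The sum is negative, which is a contradiction.

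If $K\le2$, the message contains exactly one unit vector, say at coordinate $i$. Then $\theta\le\mu_{m,i}(1)\le\theta+\theta^2+\psi_m/2<1$, so the message does not contain the zero block. It follows that $\mu_{m,i}(0)\le\psi_m/2$ and $\psi_m\ge\theta-\psi_m/2$, which is again a contradiction.

Hence $\Delta_n^{\rm det}\ge(\theta/6)(1-p)^n$ for odd $n$. ∎
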